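# On Thresholding as the Source of Rank Awareness in Joint Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative hard thresholding algorithms for the multiple measurement vector problem are observed to improve with the rank of the target matrix, and it has been conjectured that the thresholding operator is responsible. This paper gives the conjecture a precise form and proves it for a fixed $k$-row-sparse $n\times r$ matrix and $m$ noiseless Gaussian measurements. For random sign matrices with $r\le k$ large and $k^3\le n\le e^k$, the spurious fixed points of hard thresholding disappear only when $m$ is of order $k\log n/\log r$. Nevertheless, from their usual initialization, SIHT, SNIHT, SHTP and restarted CGIHT recover Gaussian and random sign matrices once $m\ge Ck(1+\log(n/k)/r)$. The main theorem accounts for such a gap for rows with well spread directions and arbitrary lengths: it bounds from below the number of columns that any algorithm must acquire by thresholding before it can reach a spurious fixed point. Consequently, when $n$ is polynomial in $k$, hard thresholding pursuit with a descent test recovers matrices with random row directions, $r\ge\log^2 n$ and quasi-polynomial dynamic range from $O(k)$ measurements.

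*Keywords:* Compressed Sensing, Multiple Measurement Vectors, Rank Aware, Thresholding, Spurious Fixed Points, Joint Sparsity

*MSC:* 94A12, 68Q25, 60B20

## 1. Introduction

Greedy algorithms built on hard thresholding recover row-sparse matrices from fewer measurements as the rank grows, although none of their steps refers to the rank. Blanchard, Cermak, Hanle and Jing [2] conjectured that the thresholding operator is the cause. Blanchard, Leedy and Wu [1] supported the conjecture with experiments and with an analysis of a single thresholding step applied to orthogonalized measurements. That analysis does not cover the iterative algorithms.

In this paper we treat the iterative algorithms directly. We first show that access to the sensing matrix through thresholding keeps an algorithm away from spurious fixed points, whatever the dynamic range of the target. We then derive recovery guarantees. Finally, we show that spurious fixed points do exist in the same regime. The success of these algorithms is therefore due to the way they select columns, and cannot be deduced from a benign least squares landscape.

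### 1.1. *Row-sparse Approximation and Iterative Thresholding*

Throughout, $X\in\mathbb R^{n\times r}$ has rows $x_i$ and row support $S$, where $|S|=k\ge3$ is known and $n\ge 2k$. The sensing matrix $A\in\mathbb R^{m\times n}$ is independent of $X$ with i.i.d. $\mathcal N(0,m^{-1})$ entries, and we observe $Y=AX$. We write $A_T$ for the columns and $X_{(T)}$ for the rows indexed by $T$, and $P_T^\perp$ for the orthogonal projector onto $\mathrm{col}(A_T)^\perp$. The norm $\|\cdot\|$ is Euclidean or spectral, and $c,C$ are positive absolute constants that may change between occurrences.

For $|T|=k$, let $Z(T)\in\mathbb R^{n\times r}$ be the least squares solution supported on $T$, and let $R(T)=Y-AZ(T)$. The operator $H_k$ keeps the $k$ longest rows of a matrix and zeroes the others. Ties are always resolved in favor of the smaller index.

Starting from $X^0=\Psi^{-1}=0$ and $\alpha_0=1$, consider the iteration

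$$\Psi^t=A^*(Y-AX^t)+\beta_t\Psi^{t-1},\qquad X^{t+1}=H_k(X^t+\alpha_t\Psi^t),\tag{1}$$

and let $T^{t+1}$ be the selected index set. The standard algorithms are the following.

- Simultaneous Iterative Hard Thresholding (SIHT) takes $\alpha_t=1$ and $\beta_t=0$.
- Its normalized version, SNIHT [2, 4], takes the steepest descent step size for the least squares problem on $T^t$.
- Restarted Conjugate Gradient Iterative Hard Thresholding (CGIHT) [3] takes the conjugate gradient coefficients for that problem, restarting whenever the support changes.
- Simultaneous Hard Thresholding Pursuit (SHTP) [5] is SIHT with $X^{t+1}$ replaced by $Z(T^{t+1})$.

If the gradient vanishes on $T^t$, we set $\alpha_t=1$ and $\beta_t=0$ in SNIHT and CGIHT.

### 1.2. *Rank Awareness*

When $\mathrm{rank}(X)=k$, MUSIC needs only $k+1$ measurements [7]. Extensions to lower rank were developed in [8, 9, 10]. For nonzero rows in general position, Blanchard and Davies [11] proved that rank aware pursuits succeed with probability $1-\epsilon$ if

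$$m\ge Ck\left(1+\frac{\log(n/\epsilon)}{r}\right).\tag{2}$$

The guarantee in [1] for Rank Aware Row Thresholding (RART) is (2) multiplied by a measure of dynamic range, $1/\nu_X(A)$. All of these methods compute an orthonormal basis of the measurements or of the residual.

For methods that compute no such basis, Gribonval et al. [13] analyzed one-step thresholding and simultaneous orthogonal matching pursuit on rows with random directions. Some assumption on the directions is natural, since a matrix of rank $r$ can be arbitrarily close to one of rank one [8]. For iteration (1), the guarantees known to us [2, 3, 5] use the restricted isometry property (RIP) of order at least $k$. They therefore require $m\gtrsim k\log(n/k)$ for every $r$. The same holds for conditions in which the rank relaxes only the RIP constant [12].

### 1.3. *Traps and Thresholding Queries*

For $|T|=k$ put

$$z(T)=\min_{j\in T}\|Z(T)_{(j)}\|,\qquad g(T)=\max_{i\notin T}\|A_i^*R(T)\|.$$

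**Definition 1.1.** *A set $T\ne S$ of size $k$ is a* $\mu$-trap *if $z(T)\ge\mu\, g(T)$.*

Up to ties, this says that $Z(T)$ is a fixed point of SIHT and SHTP with step size $\mu$. The next definition isolates the role of the thresholding operator.

**Definition 1.2.** *A* thresholding algorithm *maintains an ordered list $\mathcal L$ of indices, initially empty. In one* query *it specifies a matrix $V$ with $m$ rows, as an arbitrary measurable function of $(Y,\mathcal L,A_{\mathcal L})$. The index $j\notin\mathcal L$ that maximizes $\|A_j^*V\|$ is then appended to $\mathcal L$.*

In (1), $X^t$ is supported on indices already listed, and $\Psi^t=A^*V$ for a combination $V$ of residuals. Each iteration can therefore be carried out with at most $k$ queries. Likewise, an iteration of CoSaMP [6] needs at most $2k$ queries, and RART needs $k$. The definition places no limit on computation.

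Our hypothesis on $X$ is a quantitative substitute for general position. It does not involve the lengths of the rows.

**Definition 1.3.** *Let $1\le\rho\le k^{1/8}$ and $s=\lceil k/\rho^2\rceil$, and let $\Phi$ have rows $\phi_i=x_i/\|x_i\|$, $i\in S$. The matrix $X$ is* $\rho$-spread *if*

*(S1) $\|\Phi_{(J)}\|^2\le s/\rho$ for all $J\subset S$ with $|J|\le s$, and*

*(S2) for every orthogonal projector $\Pi$ on $\mathbb R^r$ of rank at most $\rho$, at most $ke^{-\rho}+\sqrt k$ indices satisfy $\|\phi_i\Pi\|^2\ge3/4$.*

We say that $X$ has *random directions* if the $\phi_i$ are independent and uniform on the unit sphere or on $\{\pm r^{-1/2}\}^r$. For large $r$ and $k$, such a matrix is $\rho$-spread with high probability for $\rho=\min\{cr/\log r,\,k^{1/8}\}$ (Lemma 2.2).

The main result is Theorem 2.5. Its simplest case reads as follows. Suppose $n\le k^a$, $X$ is $\rho$-spread with $\rho\ge\log^2n$, and $m\ge C_ak$. Then, with high probability, a thresholding algorithm must make more than

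$$k\,\rho^{\,m/(20k)}\tag{3}$$

queries before its list contains a $1$-trap.

Avoiding traps does not by itself exclude oscillation. Algorithm 1 excludes it by adding a descent test to SHTP. Its trial step is exactly the SHTP step when $b=k$, and in general it is the partial hard thresholding step of Jain, Tewari and Dhillon [14]. Descent safeguards for thresholding go back to [4].

---

**Algorithm 1** SHTP with a descent test

**Input:** $Y$, $A$, $k$  **Output:** $Z(T)$

1. Let $T$ index the $k$ longest rows of $A^*Y$, and set $b=k$.
2. **while** $R(T)\neq0$ and $b\ge1$:
3. &emsp;Let $I$ index the $b$ longest rows of $A^*R(T)$ outside $T$.
4. &emsp;Let $T'$ index the $k$ longest rows of $Z(T)+A^*R(T)$ within $T\cup I$.
5. &emsp;**if** $\|R(T')\|_F^2\le(1-b/m)\|R(T)\|_F^2$, set $T=T'$ and $b=\min\{2b,k\}$;
6. &emsp;**else** set $b=\lfloor b/2\rfloor$.

---

Section 3 proves recovery of spread matrices by Algorithm 1, and by plain SHTP with a small step size, with at most a doubly logarithmic dependence on the dynamic range. Section 4 proves a bound of the form (2) for the four unmodified algorithms on the Gaussian and binary targets tested in [1]. Section 5 locates the threshold below which traps exist.

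Three ingredients have precedents. Tropp and Gilbert [15] compared orthogonal matching pursuit with a run from which all incorrect columns are removed. Our algorithms do select incorrect columns, and we remove only the most recently selected ones. The RIP relative to a fixed support is the weak RIP of Candès and Plan [16]; see also [9]. Second moment methods were applied to the landscape of single vector sparse regression by Gamarnik and Zadik [17].

## 2. Average Case Analysis of Thresholding Algorithms

We bound $g(T)$ from below for every $T$, and $z(T)$ from above for every $T$ that an algorithm can reach. We begin with standard facts about a $p\times q$ matrix $G$ with i.i.d. $\mathcal N(0,m^{-1})$ entries [18].

A function of $G$ that is $1$-Lipschitz in the Frobenius norm exceeds its mean, or its median, by more than $\sqrt{2u}$ with probability at most $e^{-um}$. In particular, for fixed $V$,

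$$\|G^*V\|_F\le\sqrt{q/m}\,\|V\|_F+\sqrt{2u}\,\|V\|\tag{4}$$

except with probability $e^{-um}$.

For $p\geq q$, all singular values of $G$ lie within $\sqrt{q/m}+t$ of $\sqrt{p/m}$, except with probability $2e^{-mt^2/2}$. By a union bound, if $0<\delta<1$ and $m\ge C\delta^{-2}(k+\ell\log(en/\ell))$, then with probability at least $1-2e^{-k}$,

$$\|I-A_{S\cup F}^*A_{S\cup F}\|\le\delta\quad\text{for all } |F|\le\ell.\tag{5}$$

We also use the elementary inequality $\ell\log(en/\ell)\le k+\ell\log(en/k)$.

Below the RIP threshold some submatrices of $A$ are badly conditioned, but only in a few directions.

**Lemma 2.1.** *Let $m\ge Ck$, $m-2k\le p\le m$, $q\le k$ and $u\ge1$. With probability at least $1-2e^{-um}$, we have $\sigma_{\min}(G)\ge e^{-4u}$, and at most $800u$ singular values of $G$ lie outside $[0.9,1.1]$.*

*Proof.* By [19, Prop. A.3], after adding a column if $q=1$,

$$\mathbb P\{\sigma_{\min}(G)\le t\}\le\left(\frac{e\sqrt{pm}\;t}{p-q+1}\right)^{p-q+1}.$$

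At $t=e^{-4u}$ this is at most $(2et)^{m/2}\le e^{-um}$.

Next, the Frobenius distance from $G$ to the set of matrices with all singular values in $[0.95,1.05]$ is $1$-Lipschitz and has median zero. It is thus at most $\sqrt{2u}$ except with probability $e^{-um}$. By Mirsky's inequality, at most $2u/0.05^2$ singular values then lie outside $[0.9,1.1]$. □

Set

$$d=1+\frac km\log(en/k).$$

Let $\mathcal U$ be the event that, for every $k$-set $T\ne S$, the matrix $P_T^\perp A_{S\setminus T}$ satisfies the conclusions of Lemma 2.1 with $u=d$. Conditionally on $A_T$, this matrix is Gaussian in a space of dimension $m-k$. Hence $\mathbb P(\mathcal U)\ge1-2e^{-m}$ when $m\geq Ck$.

**Lemma 2.2.** *If $r,k\ge C$ and $X$ has random directions, then with probability at least $1-2e^{-\sqrt k}$ it is $\rho$-spread for $\rho=\min\{cr/\log r,\,k^{1/8}\}$.*

*Proof.* Both distributions satisfy $\mathbb E e^{\phi_iw}\le e^{\|w\|^2/(2r)}$ for $w\in\mathbb R^r$. Using $1/4$-nets of the unit spheres of $\mathbb R^s$ and $\mathbb R^r$, we find that (S1) fails with probability at most

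$$(e\rho^2)^s\,9^{s+r}e^{-rs/(8\rho)}\le e^{-s}\le e^{-\sqrt k},$$

because $r/\rho\ge c^{-1}\log r$ and $s/\rho\ge k^{5/8}$.

For (S2) it suffices to consider $\Pi=UU^*$, where $U$ has $\lfloor\rho\rfloor$ orthonormal columns. Averaging the moment bound over Gaussian $w\in\mathrm{col}(U)$ gives $\mathbb Ee^{r\|\phi_iU\|^2/4}\le2^{\rho/2}$. Therefore $\mathbb P\{\|\phi_iU\|\ge1/2\}\le e^{-r/20}$. The matrices $U$ have a $1/4$-net in the spectral norm of size at most $9^{r\rho}$. With $b=\lceil ke^{-\rho}+\sqrt k\rceil$, condition (S2) thus fails with probability at most

$$9^{r\rho}e^{(\rho+1)b}e^{-rb/20}\le e^{-b}\le e^{-\sqrt k}.\qquad\square$$

The next lemma is where the rank enters. It says that some column is much more correlated with the residual than the spectral norm of the residual would suggest.

**Lemma 2.3.** *Suppose $X$ is $\rho$-spread, $\mathcal U$ holds, $\|A_S\|\le1.1$, and $\min\{\rho,\log k\}\ge800d$. Then every $k$-set $T\neq S$ satisfies*

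$$\|R(T)\|_F\le2\sqrt k\,g(T),\qquad\|R(T)\|\le5\sqrt{k/\rho}\;g(T).\tag{6}$$

*Proof.* Write $R=R(T)$, $g=g(T)$, $J=S\setminus T$, $G=P_T^\perp A_J$ and $M=G^*G$. Then $R=GX_{(J)}$, and every row of

$$\Gamma=A_J^*R=G^*R=MX_{(J)}$$

has length at most $g$. On $\mathcal U$ we have $\|M^{-1}\|\le e^{8d}$. Moreover, $M=I+M_0+M_1$ with $\|M_0\|\le1/4$ and $\mathrm{rank}(M_1)\le800d\le\rho$.

Let $\Pi$ project onto the row space of $M_1X_{(J)}$. Then $(I+M_0)X_{(J)}(I-\Pi)=\Gamma(I-\Pi)$, so

$$\|X_{(J)}(I-\Pi)\|_F\le\tfrac43\sqrt k\,g.$$

Let $J_0=\{i\in J:\|\phi_i\Pi\|^2\ge3/4\}$. For $i\in J\setminus J_0$ we have $\|x_i\|\le2\|x_i(I-\Pi)\|$, and hence

$$\|X_{(J\setminus J_0)}\|_F\le3\sqrt k\,g.\tag{7}$$

For the exceptional rows we use (S2) and the crude bound $\|X_{(J)}\|_F\le e^{8d}\sqrt k\,g$ to obtain

$$\sum_{i\in J_0}\|x_i\|\le e^{8d}\big(e^{-\rho}+k^{-1/2}\big)^{1/2}kg\le\frac{kg}{\rho}.\tag{8}$$

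The last step follows from $800d\le\min\{\rho,\log k\}$ and $\rho\le k^{1/8}$. Thus

$$\|R\|_F^2=\langle\Gamma,X_{(J)}\rangle\le g\sum_{i\in J}\|x_i\|\le4kg^2.$$

For the second bound, sort the rows in $J\setminus J_0$ by decreasing length and cut them into blocks $J_1,J_2,\dots$ of size $s$, the last possibly smaller. By (S1), $\|X_{(J_{a+1})}\|^2\le\|X_{(J_a)}\|_F^2/\rho$. By (7), the set $J'=J_2\cup J_3\cup\cdots$ therefore satisfies $\|X_{(J')}\|\le3\sqrt{k/\rho}\,g$. Also, since $s\le2k/\rho^2$,

$$\sum_{i\in J_1}\|x_i\|\le3\sqrt{sk}\,g\le4.3\,kg/\rho.$$

Choose a unit vector $v$ with $\|Rv\|=\|R\|$. Splitting $\langle Rv,GX_{(J)}v\rangle$ between $J'$ and $J_0\cup J_1$ gives

$$\|R\|^2\le1.1\|R\|\,\|X_{(J')}\|+g\sum_{i\in J_0\cup J_1}\|x_i\|\le3.3\sqrt{k/\rho}\,g\|R\|+5.3\,kg^2/\rho.$$

This implies (6). □

A trap can still arise if $A_T$ is nearly singular, so that all the coefficients are inflated. The following lemma shows that this cannot happen to all of the incorrect columns that were acquired last. It is the only place where Definition 1.2 is used.

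**Lemma 2.4.** *Let $m\ge Ck$, $1\le\ell\le k$, $\ell\log(en/\ell)\le m$ and $\Lambda\ge1$. Let $\mathcal L$ be the list of a thresholding algorithm that makes at most $\Lambda k$ queries. Outside an event of probability $5e^{-m}$, if (5) holds with $\delta\le1/10$, then every $k$-set $T\subset\mathcal L\cup S$ with $|T\setminus S|\ge\ell$ satisfies*

$$z(T)\le\frac{2\|R(T)\|_F}{\sqrt m}+C\Lambda^{5k/m}\frac{\|R(T)\|}{\sqrt\ell}.\tag{9}$$

*Proof.* For each $N\subset S^c$ with $|N|=\ell$, let $\mathcal L^N$ be the list produced by the same algorithm, with the same query limit, when every maximization excludes $N$. The list $\mathcal L^N$ and the matrix $Y$ depend only on $A_{N^c}$. Removing candidates that do not attain a maximum does not change the maximizer. Hence $\mathcal L$ and $\mathcal L^N$ agree until an element of $N$ first appears in $\mathcal L$.

Put $u=2+(k/m)\log(2e\Lambda)$. Fix $N$, condition on $A_{N^c}$, and let $O\subset\mathcal L^N\cup S$ have size $k-\ell$. Then $V=P_O^\perp Y$ is fixed, while

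$$G=P_O^\perp A_N\qquad\text{and}\qquad G'=P_{O\cup S}^\perp A_N$$

are Gaussian in spaces of dimension at least $m-2k$. Except with probability $5e^{-um}$, both satisfy Lemma 2.1 and $G^*V=A_N^*V$ satisfies (4). There are at most $e^m$ choices of $N$, and for each at most $(2e\Lambda)^k$ choices of $O$. So these statements hold for all such pairs except with probability $5e^{-m}$.

Now let $T$ be as in the statement. Take $N$ to be the $\ell$ elements of $T\setminus S$ that appear *last* in $\mathcal L$, and put $O=T\setminus N$. Every element of $O\setminus S$ precedes all of $N$, so $O\subset\mathcal L^N\cup S$. The pair $(N,O)$ is thus one of those considered above.

Write $Z=Z(T)_{(N)}$ and $R=R(T)$. Projecting the identity $Y=AZ(T)+R$ gives

$$V=GZ+R,\qquad G^*R=0,\qquad G'Z=-P^\perp_{O\cup S}R.$$

The last identity yields $\|Z\|\le e^{4u}\|R\|$. The first two yield $G^*GZ=G^*V$. Treating separately the at most $800u$ singular values of $G$ below $0.9$, we get

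$$\|Z\|_F\le\tfrac54\|G^*V\|_F+\sqrt{800u}\,\|Z\|\le\tfrac54\left(\sqrt{\ell/m}\,\|V\|_F+\sqrt{2u}\,\|V\|\right)+\sqrt{800u}\,\|Z\|.$$

By (5), $\|V\|\le\|R\|+1.1\|Z\|$, and the same holds in the Frobenius norm. Since $\ell/m$ is small, the resulting multiple of $\|Z\|_F$ can be absorbed on the left, leaving

$$\|Z\|_F\le2\sqrt{\ell/m}\,\|R\|_F+Ce^{5u}\|R\|.$$

Finally, $z(T)\le\|Z\|_F/\sqrt\ell$ and $e^{5u}\le C\Lambda^{5k/m}$. □

**Theorem 2.5** (Thresholding avoids traps). *Let $X$ be $\rho$-spread, $0<\mu\le1$ and $\Lambda\ge1$, and suppose*

$$m\ge Ck\left(\frac1{\mu^2}+\frac{\Lambda^{10k/m}}{\mu^4}\,\frac{\log(en/k)}{\rho}+\frac{\log(en/k)}{\log k}\right).\tag{10}$$

*Fix a thresholding algorithm and let $\mathcal L$ be its list after at most $\Lambda k$ queries. With probability at least $1-Ce^{-k}$, every $k$-set $T\subset\mathcal L\cup S$ other than $S$ satisfies*

$$z(T)<\mu\,g(T)\qquad\text{and}\qquad\|R(T)\|_F\le2\sqrt k\,g(T).\tag{11}$$

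*In particular, $\mathcal L$ contains no $\mu$-trap.*

*Proof.* Let $\ell=\min\{k,\lceil C_1\mu^{-2}\Lambda^{10k/m}k/\rho\rceil\}$, where $C_1$ is a large absolute constant. By (10), with the stated probability we have the event $\mathcal U$, the conclusion of Lemma 2.4, and (5) with $\delta=\mu/10$. Let $J=S\setminus T$, so that $|J|=|T\setminus S|$. On $\mathcal U$ we have $A_J^*R(T)\ne0$, so $g(T)>0$.

Suppose first that $|J|\le\ell$. The rows of $Z(T)$ indexed by $T\setminus S$ are rows of $A_T^\dagger A_JX_{(J)}$. The matrix $A_J^*P_T^\perp A_J$ is a Schur complement of $A_{S\cup T}^*A_{S\cup T}$. Thus (5) gives

$$\sqrt{|J|}\,z(T)\le\frac{\delta}{1-\delta}\|X_{(J)}\|_F,\qquad\sqrt{|J|}\,g(T)\ge(1-\delta)\|X_{(J)}\|_F.$$

Together with $\|R(T)\|_F\le1.1\|X_{(J)}\|_F$, this proves (11).

Suppose next that $|J|>\ell$. Then $\ell<k$, so $\rho>C_1$ and $k\ge C_1^8$. With (10), this ensures $\min\{\rho,\log k\}\ge800d$, and Lemma 2.3 applies. Inserting (6) into (9) gives

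$$\frac{z(T)}{g(T)}\le4\sqrt{\frac km}+C\Lambda^{5k/m}\sqrt{\frac{k}{\rho\ell}}<\mu.\qquad\square$$

The bound (3) is the case $\mu=1$, $\Lambda=\rho^{m/(20k)}$. With $\Lambda=2t$, the theorem covers the first $t$ iterations of SIHT, SNIHT, SHTP, restarted CGIHT and CoSaMP, with no restriction on the row lengths.

## 3. Recovery with Large Dynamic Range

Let $D=\max_{i\in S}\|x_i\|/\min_{i\in S}\|x_i\|$. To apply Theorem 2.5 to a complete run, we pay for the queries with the decrease of the residual. The following descent estimate is of the same kind as one in [14].

**Lemma 3.1.** *Let $T'=(T\setminus Q)\cup I$ be a $k$-set, with $Q\subset T$ and $I\subset T^c$, and put $\Gamma=A_I^*R(T)$. If $\|A_I\|^2,\|A_Q\|^2\le\kappa$ and $\|Z(T)_{(Q)}\|_F\le\|\Gamma\|_F/(4\kappa)$, then*

$$\|R(T')\|_F^2\le\|R(T)\|_F^2-\frac{\|\Gamma\|_F^2}{4\kappa}.$$

*Proof.* Put $W=A_QZ(T)_{(Q)}-A_I\Gamma/(2\kappa)$. Then $R(T)+W$ is the residual of a matrix supported on $T'$. We have $\langle R(T),W\rangle=-\|\Gamma\|_F^2/(2\kappa)$ and $\|W\|_F^2\le9\|\Gamma\|_F^2/(16\kappa)$. Expanding $\|R(T)+W\|_F^2$ proves the claim. □

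**Theorem 3.2** (SHTP recovery). *Let $X$ be $\rho$-spread. Each of the following holds with probability at least $1-Ce^{-k}$.*

*(a) Algorithm 1 returns $X$ within $Cm\log(kD)$ iterations if*

$$m\ge Ck\left(1+\big(\log(kD)\big)^{10k/m}\,\frac{\log(en/k)}{\rho}+\frac{\log(en/k)}{\log k}\right).$$

*(b) SHTP with the fixed step size $\mu=c\log^{-1/3}(en/k)$ and no descent test reaches $X$ in finitely many iterations if $\rho\ge\log^2(en/k)$ and*

$$m\ge Ck\left(\log^{2/3}(en/k)+\log\log(kD)+\frac{\log(en/k)}{\log k}\right).$$

*Proof.* We may assume $\mathcal U$ and $\|A_S\|\le1.1$. For $T\ne S$ we then have $\|R(T)\|_F\ge e^{-4d}\min_{i\in S}\|x_i\|$. Since $d\le1+\log k$,

$$h:=\max_{T\ne S}\,\log\frac{\|Y\|_F^2}{\|R(T)\|_F^2}\le C\log(kD).$$

(a) Let $\Sigma_a$ and $\Sigma_r$ be the sums of $b$ over the accepted and the rejected trials. An accepted trial multiplies the squared residual by at most $e^{-b/m}$, and only the last trial can reach $S$. So $\Sigma_a\le k+mh$, and the run is finite. The update rule for $b$ gives

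$$\Sigma_a+\Sigma_r\le k+2\Sigma_a+\tfrac12\Sigma_r.$$

A trial needs at most $b$ queries. The numbers of queries and of iterations are therefore at most $k+\Sigma_a+\Sigma_r\le Cm\log(kD)$.

Apply Theorem 2.5 with $\mu=1/8$ and $\Lambda=C(m/k)\log(kD)$. Condition (10) follows from the hypothesis, because $(Cm/k)^{10k/m}$ is bounded. Then (11) holds at every visited $T\ne S$. The event in that proof includes (5), so all columns of $A$ have squared length at most $2$.

At such a $T$, the trial with $b=1$ exchanges an index attaining $z(T)$ for one attaining $g(T)$. By Lemma 3.1 with $\kappa=2$, the squared residual decreases by at least

$$\frac{g(T)^2}8\ge\frac{\|R(T)\|_F^2}{32k}\ge\frac{\|R(T)\|_F^2}{m}.$$

This trial is accepted, so $b$ never becomes zero. The algorithm therefore stops with $R(T)=0$, which on $\mathcal U$ means $T=S$.

(b) Stop the run when the support does not change. Except with probability $2e^{-m}$, every $k$-set satisfies

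$$\|A_T\|^2\le Cd\le\kappa:=C\log^{1/3}(en/k).$$

Choose $c$ so that $\mu=1/(4\kappa)$. Then Lemma 3.1 applies to every iteration, with $I$ the entering set and $Q$ the leaving set. An iteration needs at most $|I|+1$ queries, since querying can stop at the first returned index that fails to enter.

If $n<9m$, there are at most $9m$ queries in all. Otherwise $\sigma_{\min}(A^*)\ge\frac12\sqrt{n/m}$, except with probability $2e^{-m/8}$. Since $I$ indexes the longest rows of $A^*R(T)$,

$$\|A_I^*R(T)\|_F^2\ge\frac{|I|}n\|A^*R(T)\|_F^2\ge\frac{|I|}{4m}\|R(T)\|_F^2.$$

The sum of $|I|$ over the run is thus at most $k+16\kappa mh$.

In both cases we may take $\Lambda=C\kappa(m/k)\log(kD)$. The hypotheses make $\Lambda^{10k/m}$ bounded and imply (10). By Theorem 2.5, at every visited $T\ne S$ the support changes, and by Lemma 3.1 the residual strictly decreases. Hence the run ends at $S$. □

For example, fix $a$ and let $k$ be large. Suppose $n\le k^a$, $D\le\exp(\log^an)$, and $X$ has random directions with $r\ge\log^2n$. By Lemma 2.2 and part (a), Algorithm 1 needs only $m\ge C_ak$ measurements.

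## 4. Rank Awareness of the Unmodified Algorithms

When most rows have comparable lengths, no safeguard is needed. After the first thresholding step the iterates have only a few incorrect rows, and the usual contraction argument can be carried out in a norm adapted to $X$.

For $1\le\ell\le k$ write $\|W\|_{[\ell]}=\max_{|J|\le\ell}\|W_{(J)}\|_F$. Let $\Delta=I-A^*A$, let $\pi$ zero the rows outside $S$, and define

$$V_0=X,\qquad V_{j+1}=\Delta\pi V_j.$$

**Lemma 4.1.** *Suppose $\|X\|\le 1$, $\|X\|_{[\ell]}\le1$, $0<\gamma<1$ and $m\ge C\gamma^{-2}(k+\ell\log(en/\ell))$. With probability at least $1-Ce^{-k}$, we have $\|V_j\|_{[\ell]}\le\gamma^j$ for all $j\ge0$.*

*Proof.* Note that $\|X\|_F^2\le k/\ell$. Let $\delta$ be a small constant multiple of $\gamma$. We may assume that $k+\ell\log(en/\ell)\le\delta^2m$ and that $\Delta_S=I-A_S^*A_S$ has norm at most $\delta$.

By orthogonal invariance we can write $\Delta_S=O\Theta O^*$, with $\Theta$ diagonal and $O$ an independent Haar element of $SO(k)$. Condition on $\Theta$, fix $j\ge1$, and put $M=O\Theta^jO^*$. The rows of $V_j$ in $S$ form the matrix $MX_{(S)}$.

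The law of $M$ is invariant under conjugation by signed permutations. Hence distinct entries of a row of $M$ are orthogonal in $L^2$, and $\mathbb EM_{il}^2\le\delta^{2j}/(k-1)$ for $l\ne i$. For $J\subset S$ with $|J|\le\ell$, the function $f(O)=\|(MX_{(S)})_{(J)}\|_F$ thus satisfies

$$\mathbb Ef^2\le\delta^{2j}\left(\|X_{(J)}\|_F^2+\frac{\ell\|X\|_F^2}{k-1}\right)\le3\delta^{2j}.$$

It is also $2\delta^j$-Lipschitz. An $L$-Lipschitz function on $SO(k)$ exceeds its mean by $t$ with probability at most $e^{-ckt^2/L^2}$ [20, Thm. 5.17]. So $f\le C\sqrt j\,\delta^j$ for all of the at most $2^k$ sets $J$, except with probability $e^{-jk}$.

For $F\subset S^c$ we have $(V_j)_{(F)}=-A_F^*A_S\Delta_S^{j-1}X_{(S)}$. Condition on $A_S$ and apply (4) with $um=\ell\log(en/\ell)+jk$. Except with probability $e^{-jk}$, all such $F$ with $|F|=\ell$ satisfy

$$\|(V_j)_{(F)}\|_F\le2\delta^{j-1}\left(\sqrt{k/m}+\sqrt{2u}\right)\le C\sqrt j\,\delta^j.$$

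Summing the failure probabilities over $j\ge1$ completes the proof, since $C\sqrt j\,\delta^j\le\gamma^j$. □

**Theorem 4.2.** *For $1\le\ell\le k$ put*

$$\lambda=\min_{J\subset S,\ |J|=\ell}\|X_{(J)}\|_F,\qquad B=\frac{\max\{\|X\|,\|X\|_{[\ell]}\}}{\lambda}.$$

*If $m\ge CB^2(k+\ell\log(en/\ell))$, then with probability at least $1-Ce^{-k}$ the iterates of SIHT, SNIHT, SHTP and restarted CGIHT satisfy*

$$\|X-X^t\|_F\le\sqrt2\,B\,2^{-t}\|X\|_F\qquad\text{for all }t\ge0.$$

*Proof.* Scale $X$ so that $B\lambda=1$, and set $\gamma=1/(200B)$. Assume the conclusion of Lemma 4.1, and assume (5) with $2\ell$ in place of $\ell$ and $\delta=\gamma/2$.

Let $\mathcal V$ be the absolutely convex hull of the matrices $\gamma^{-j}V_j$ and $\gamma^{-j}\pi V_j$, $j\geq0$. Define the norms

$$\|U\|_S=\max_{|F|\le\ell}\|U_{(S\cup F)}\|_F,\qquad\|W\|_X=\inf\{a+\|U\|_S:\ a\ge0,\ W-U\in a\mathcal V\}.$$

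Then $\|X\|_X\le1$ and $\|\pi W\|_X\le\|W\|_X$. By Lemma 4.1, $\|W\|_{[\ell]}\le\|W\|_X\le\|W\|_F$.

*Gradient step.* We have $\Delta\pi\mathcal V\subset\gamma\mathcal V$ by construction, and $\|\Delta\pi U\|_S\le\delta\|U\|_S$ by (5). If $E$ has at most $\ell$ nonzero rows outside $S$, then (5) also gives $\|\Delta(E-\pi E)\|_S\le\delta\|E\|_{[\ell]}$. For such $E$, therefore,

$$\|\Delta E\|_X\le2\gamma\|E\|_X.\tag{12}$$

*Thresholding step.* Suppose $\|W\|_X<\lambda/2$, and let $T$ index the $k$ longest rows of $X-W$. If $J\subset S\setminus T$ and $F\subset T\setminus S$ have equal size at most $\ell$, then $\|(X-W)_{(J)}\|_F\le\|W_{(F)}\|_F$. Consequently

$$\|X_{(J)}\|_F\le2\|W\|_{[\ell]}<\lambda,$$

which forces $|S\setminus T|<\ell$.

Now take $J=S\setminus T$ and $F=T\setminus S$. The error $X-H_k(X-W)$ equals $\pi W$ plus a matrix whose nonzero blocks are $(X-W)_{(J)}$ and $W_{(F)}$. Also, (5) gives $\|X-Z(T)\|_F\le2\|X_{(J)}\|_F$. Hence

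$$\|X-H_k(X-W)\|_X\le4\|W\|_X,\qquad\|X-Z(T)\|_X\le4\|W\|_X.\tag{13}$$

*Coefficients.* If $|T^t\setminus S|\le\ell$, the spectrum of $A_{T^t}^*A_{T^t}$ lies in $[1-\delta,1+\delta]$. We claim that then $|\alpha_t-1|\le\gamma$ and $|\beta_t|\le\gamma$. This is immediate except for CGIHT.

For CGIHT, let $\xi_t$ and $\psi_t$ be the restrictions of $A^*(Y-AX^t)$ and $\Psi^t$ to $T^t$. A conjugate gradient step reduces the energy norm of the error at least as much as a unit gradient step does, that is, by a factor $\delta$. So between restarts

$$\beta_t=\|\xi_t\|_F^2/\|\xi_{t-1}\|_F^2\le2\delta^2.$$

The ratio $q_t=\|\psi_t\|_F^2/\|\xi_t\|_F^2$ equals $1$ at a restart and otherwise obeys $q_t=1+\beta_tq_{t-1}$. Thus $1\le q_t\le1+4\delta^2$, and $\alpha_t=\|\xi_t\|_F^2/\|A_{T^t}\psi_t\|_F^2$ is within $2\delta$ of $1$.

*Induction.* Let $E^t=X-X^t$. We show that $|T^t\setminus S|\le\ell$, $\|E^t\|_X\le2^{-t}$ and $\|\Psi^{t-1}\|_X\le6\cdot2^{-t}$. These hold at $t=0$ with $T^0=\emptyset$. If they hold at $t$, then $X^t+\alpha_t\Psi^t=X-W$ with

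$$W=(1-\alpha_t)E^t+\alpha_t\Delta E^t-\alpha_t\beta_t\Psi^{t-1}.$$

By (12), $\|W\|_X\le17\gamma2^{-t}<\lambda/2$. The thresholding step gives $|T^{t+1}\setminus S|<\ell$, and (13) gives $\|E^{t+1}\|_X\le68\gamma2^{-t}\le2^{-t-1}$. Finally, $\Psi^t=E^t-\Delta E^t+\beta_t\Psi^{t-1}$ satisfies $\|\Psi^t\|_X\le3\cdot2^{-t}$. This closes the induction.

Since $E^t$ has at most $2k$ nonzero rows, $\|E^t\|_F\le\sqrt{2k/\ell}\;2^{-t}$. The theorem follows because $\|X\|_F\ge\sqrt{k/\ell}\,\lambda$. □

**Corollary 4.3** (Rank aware recovery). *Let $1\le r\le k$, and let the entries of $X_{(S)}$ be i.i.d. standard Gaussian or i.i.d. random signs. If*

$$m\ge Ck\left(1+\frac{\log(n/k)}r\right),\tag{14}$$

*then with probability at least $1-Ce^{-k}$, SIHT, SNIHT, SHTP and restarted CGIHT all converge linearly to $X$.*

*Proof.* Take $\ell=\lceil k/r\rceil$, so that $k\le\ell r\le2k$. A standard net argument gives $\|X\|\le C\sqrt k$ with the stated probability. The squared Frobenius norm of $\ell$ nonzero rows is $\ell r$ for signs and $\chi^2_{\ell r}$ for Gaussians. It lies in $[ck,Ck]$ except with probability $2e^{-2k}$. A union bound over at most $2^k$ sets gives $B\le C$, and Theorem 4.2 applies. □

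## 5. Existence of Traps

It remains to show that the algorithms have something to avoid. We find a set of incorrect columns whose sum is short and points along the leading singular direction of $Y$. Least squares then gives every one of these columns a large coefficient.

**Theorem 5.1.** *Let $X$ be any matrix with $k$ nonzero rows, and put $\chi=k\max_i\|x_i\|^2/\|X\|^2$. Suppose $k^3\le n\le e^k$ and*

$$Ck\le m\le\frac{ck\log n}{\log(2\chi)}.$$

*Then, with probability tending to one as $k\to\infty$, there is a $10$-trap disjoint from $S$.*

*Proof.* Scale so that $\|X\|=1$. With a small absolute constant $c_1$, put

$$\theta=\sqrt{\frac{\log n}m},\qquad\tau=\sqrt{\frac\chi k+\theta^2},\qquad\eta=\frac{c_1}{\tau\sqrt k}\le c_1.$$

Let $y$ be a leading unit left singular vector of $Y$. Choose $k$ disjoint groups of $n'=\lfloor n/k\rfloor-1$ indices in $S^c$. For a set $T$ containing one index from each group, let

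$$s_T=k^{-1/2}\sum_{j\in T}A_j,\qquad\mathcal E_T=\{\|s_T-\eta y\|\le\eta/10\}.$$

*Many of these events occur.* The vector $s_T$ is $\mathcal N(0,I/m)$ and independent of $A_S$. By rotation invariance, $p=\mathbb P(\mathcal E_T\mid A_S)$ does not depend on $A_S$. Multiplying the least value of the density on the ball by its volume gives $p\ge(c'\eta)^m$ for an absolute constant $c'$. With $w=k\log n/m\ge\log(2\chi)/c$ and $c$ small enough,

$$\log\frac1p\le k\log n\cdot\frac{\log(1/(c'c_1))+\frac12\log(\chi+w)}{w}\le\frac{k\log n}{10}.$$

If $|T\cap T'|=qk$, then $s_T$ and $s_{T'}$ have correlation $q$. The ratio of their joint density to the product of the marginals is

$$(1-q^2)^{-m/2}\exp\left(\frac m2\cdot\frac{2q\langle s,s'\rangle-q^2(\|s\|^2+\|s'\|^2)}{1-q^2}\right).$$

For $q\le1/2$ and $s,s'$ in the unit ball, this is at most $e^{2mq}$. For $q>1/2$ we use only $\mathbb P(\mathcal E_T\cap\mathcal E_{T'})\le p$. The overlap of two uniformly chosen sets is binomial with parameters $k$ and $1/n'$. Hence the number $K$ of events $\mathcal E_T$ that occur satisfies

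$$\frac{\mathbb EK^2}{(\mathbb EK)^2}\le\left(1+\frac{e^{2m/k}}{n'}\right)^k+2^k(n')^{-k/2}n^{k/10}=1+o(1).$$

Here we used $k\le n^{1/3}$, $n'\ge n^{2/3}/2$ and $e^{2m/k}\le n^{1/12}$. Thus $K\ge\mathbb EK/2$ with probability $1-o(1)$.

By Markov's inequality, it now suffices to show that a fixed $T$ is a $10$-trap with probability $1-o(1)$ conditionally on $\mathcal E_T$. All remaining estimates hold with this conditional probability, and their constants do not depend on $c_1$.

*The conditional law.* Complete $k^{-1/2}\mathbf 1$ to an orthogonal matrix $[\,k^{-1/2}\mathbf 1\ \ \Omega\,]$. Put $s=s_T$ and $G=A_T\Omega$, and let $P$ project onto $\mathrm{col}(G)^\perp$. Given $\mathcal E_T$, the matrix $G$ is still Gaussian and independent of $(s,A_{T^c})$. Since $p$ is constant, the law of $A_{T^c}$ is unchanged. Moreover, $s=\eta'y+e$ with $e\perp y$, where $|\eta'-\eta|$ and $\|e\|$ are at most $\eta/10$. Given $(G,A_{T^c},\eta',\|e\|)$, the direction of $e$ is uniform in $y^\perp$.

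We may therefore assume that the singular values of $A_S$ and $G$ lie in $[1/2,2]$, so that $1/2\le\|Y\|\le2$. We may also assume that $\|A_i\|\le2$ for all $i\notin T$, and that

$$\|(I-P)y\|\le2\sqrt{k/m},\qquad\|(I-P)s\|\le2\sqrt{k/m}\,\|s\|.$$

*The coefficients are large.* Solving the least squares problem in the basis $[\,s\ \ G\,]$ gives

$$A_T^\dagger y=\beta k^{-1/2}\mathbf 1+\Omega\zeta,\qquad\beta=\frac{\langle Ps,y\rangle}{\|Ps\|^2},\qquad\zeta=G^\dagger(y-\beta s).$$

The estimates above imply $\|Ps\|\ge\eta/2$, $1/(2\eta)\le\beta\le2/\eta$ and $\|\zeta\|\le C\sqrt{k/m}$. Multiplying $G$ on the right by an orthogonal matrix preserves its law, fixes $P$ and $\beta$, and rotates $\zeta$. The direction of $\zeta$ is thus uniform, and

$$\|\Omega\zeta\|_\infty\le C\sqrt{\log k/m}\le C\tau.$$

For small $c_1$, every entry of $A_T^\dagger y$ is therefore at least $\tau/(4c_1)$. Since $Yv=\|Y\|y$ for a unit vector $v$, we conclude that $z(T)\ge\tau/(8c_1)$.

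*The correlations are small.* For $i\notin T$,

$$A_i^*PY=\|PA_i\|^2x_i+A_i^*P(Y-A_ix_i),$$

and $A_i$ is independent of $P(Y-A_ix_i)$. Both $\max_i\|x_i\|$ and $\|X\|_F/\sqrt m$ are at most $\tau$. So (4) with $u=2\theta^2$ and a union bound give $\|A_i^*PY\|\le C\tau$ for all $i\notin T$. In particular, $|A_i^*Py|\le C\tau$.

The uniform direction of $e$ gives $|A_i^*Pe|\le C\theta\eta$ for all $i\notin T$. Hence $|A_i^*Ps|\le C\tau\eta$. From

$$R(T)=PY-\frac{Ps\,(Ps)^*Y}{\|Ps\|^2}$$

we obtain $g(T)\le C\tau$. Choosing $c_1$ small enough yields $z(T)\ge10\,g(T)$. □

Theorem 2.5 with an unlimited number of queries gives the matching upper bound.

**Corollary 5.2** (Threshold for traps). *Let the entries of $X_{(S)}$ be i.i.d. random signs, with $C\le r\le k$, $k^3\le n\le e^k$ and $m\ge Ck$. With probability tending to one as $k\to\infty$, a $1$-trap exists if $m\le ck\log n/\log r$, and none exists if $m\ge Ck\log n/\log r$.*

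*Proof.* The nonzero rows have equal length and $\|X\|^2\ge\|X\|_F^2/r$, so $\chi\le r$. Theorem 5.1 gives the first statement.

For the second, Lemma 2.2 provides $\rho\ge r^{1/8}$. Apply Theorem 2.5 with $\mu=1$ and $\Lambda=n/k$ to an algorithm that lists every index. If $m\ge160k\log n/\log r$, then $\Lambda^{10k/m}\le r^{1/16}$. Each term in the parentheses of (10) is then at most $C\log n/\log r$. □

## 6. Conclusion

In the setting of Corollary 5.2, the rank divides the logarithmic penalty by only $\log r$ if all spurious fixed points are to disappear. By Corollary 4.3, it divides the penalty by $r$ for the algorithms as they are actually run. Between these two levels, an algorithm can be trapped if it is started badly, yet it succeeds when started by thresholding. Theorem 2.5 shows that, for spread matrices with arbitrary row lengths, traps are avoided by every algorithm that acquires its columns by thresholding and stays within the query budget. In this sense the thresholding operator is the source of rank awareness, as conjectured in [1, 2].

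The results concern a fixed target and noiseless Gaussian measurements, and the constants have not been optimized. For arbitrary row lengths we proved convergence only with a descent test or a reduced step size. For the other iterations in that setting, and for CoSaMP in every setting, we proved only that traps are avoided. Whether unit step SHTP and CoSaMP converge under the hypotheses of Theorem 3.2(a) remains open, as does the case of the subsampled cosine transforms tested in [1].
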